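\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
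\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\goal}{\mathsf{goal}}
\allowdisplaybreaks

\title{Unavoidable Burn-In and Minimax Regret for Reinforcement Learning
with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for reinforcement learning (RL) with general function approximation reach the optimal regret $\tilde O(\sqrt{dHK\log N})$ only after a long burn-in. Here $d$ is the eluder dimension of the function class, $N$ is its covering number, $H$ is the horizon and $K$ is the number of episodes. In tabular RL the burn-in can be removed. We prove that under Bellman completeness it cannot, and we determine its length. For $d\ge H(H+\log N)$, we construct complete classes on which every algorithm suffers linear regret for $\tilde\Omega(dH^2\log N)$ episodes, a factor of $H$ longer than the leading term predicts. We also give an algorithm, Hedged Elimination with Upper Confidence Bound (HE-UCB), that matches this bound with $\tilde O(dH)$ policy switches and needs neither second-moment completeness nor a bonus class. In this regime the minimax regret is therefore $\tilde\Theta(\min\{K,\sqrt{dHK\log N}+dH^2\log N\})$ for every $K$, and the optimal burn-in is $\tilde\Theta(dH^3\log N)$ episodes.
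\end{abstract}

\section{Introduction}

The minimax regret of episodic reinforcement learning (RL) in tabular Markov decision processes (MDPs) was found in two steps. First, variance-aware algorithms, beginning with \citet{azar2017}, attained the optimal rate once the number of episodes $K$ exceeds a large polynomial in the size of the problem. This threshold is called the \emph{burn-in cost}. Second, the burn-in was shortened \citep{li2021} and then removed \citep{zhang2024}. With $S$ states, $A$ actions, horizon $H$ and total reward at most one, the minimax regret is $\tilde\Theta(\min\{K,\sqrt{SAHK}\})$ for every $K$. In the tabular case, then, the burn-in came from the algorithms and their analyses and was not a property of the problem.

The theory of function approximation has completed the first step. For a Bellman complete class with eluder dimension $d$ and covering number $N$, GOLF \citep{jin2021} has regret $\tilde O(H\sqrt{dK\log N})$. \citet{agarwal2023} improved the leading term to $\sqrt{dHK\log N}$, which is optimal for linear MDPs \citep{zhou2021}. \citet{zhao2024} obtained the same leading term with Markov policies and $\tilde O(dH)$ policy switches. Both improvements need stronger assumptions: completeness for all bounded value functions, completeness of second moments, and a bonus class of small covering number. Both also have large additive terms. That of \citet{zhao2024} is at least $d^2H^3\log^2N$, so their leading term takes over only after at least $d^3H^5\log^3N$ episodes. The tabular result suggests that such terms should disappear, and that $\tilde O(dH\log N)$ episodes should suffice for constant accuracy. This leads to the question:
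\begin{center}
\emph{Can RL with general function approximation be free of burn-in?\\
If not, what is the minimax regret at each sample size?}
\end{center}

We show that the answer to the first part is no under Bellman completeness, and we answer the second part when $d\ge H(H+\log N)$. Our contributions are as follows.
\begin{itemize}
\item \textbf{A lower bound on the burn-in.} We construct complete classes on which every algorithm has regret at least $K/8$ for all $K$ up to $\tilde\Omega(dH^2\log N)$ (Theorem~\ref{thm:lower}). The initial state is fixed, the rewards are deterministic, and the class is a finite subset of a $d$-dimensional linear space. So at constant accuracy the factor $\sqrt H$ saved by variance-aware methods is not available, and the bound of GOLF is already optimal. We know of no earlier lower bound in this setting that exceeds the leading term.
\item \textbf{A matching algorithm.} Hedged Elimination with UCB (HE-UCB) has expected regret $\tilde O(\sqrt{dHK\log N}+dH^2\log N)$ under Bellman completeness alone (Theorem~\ref{thm:upper}). It plays Markov policies, switches $\tilde O(dH)$ times and adapts to the variance of the return. It does not estimate variances. It chooses the weight of each sample by running exponential weights over pairs of hypotheses.
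\item \textbf{The minimax regret for every $K$.} The two bounds agree up to logarithmic factors (Corollary~\ref{cor:minimax}). The regret grows linearly up to $K\approx dH^2\log N$, stays flat up to $K\approx dH^3\log N$, and only then grows like $\sqrt{dHK\log N}$. The flat phase has no tabular counterpart.
\end{itemize}

The results have three limits. HE-UCB enumerates a cover of the class, so unlike the algorithm of \citet{zhao2024} it is not oracle-efficient. For $d<H(H+\log N)$ our lower bound is weaker and does not match. Finally, the hard instances satisfy the standard form of completeness but not the stronger form used by \citet{agarwal2023} and \citet{zhao2024}. In particular they are not linear MDPs, and for linear MDPs we prove only the upper bound.

\begin{table}[t]
\caption{Regret bounds for time-inhomogeneous MDPs with total reward at most one, without logarithmic factors. ``Standard'' is Assumption~\ref{as:complete}. ``Strong'' means first- and second-moment completeness for all bounded value functions, together with a bonus class of covering number $N_b$. The lower bound is shown for $d\ge H(H+\log N)$, and every bound is capped at $K$.}
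\label{tab:1}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{lcccc}
\toprule
Result & Leading term & Additive term & Switches & Completeness\\
\midrule
GOLF \citep{jin2021} & $H\sqrt{dK\log N}$ & none & $K$ & standard\\
VO$Q$L \citep{agarwal2023} & $\sqrt{dHK\log N}$ & $\mathrm{poly}(d,H,\log NN_b)$ & $d^2H$ & strong\\
MQL-UCB \citep{zhao2024} & $\sqrt{dHK\log N}$ & at least $d^2H^3\log^2N$ & $dH$ & strong\\
HE-UCB (Theorem~\ref{thm:upper}) & $\sqrt{dHK\log N}$ & $dH^2\log N$ & $dH$ & standard\\
\midrule
Lower bound (Corollary~\ref{cor:minimax}) & $\sqrt{dHK\log N}$ & $dH^2\log N$ & any & standard\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\ind\{\cdot\}$ for an indicator. Logarithms are natural unless a base is shown. The symbols $O$ and $\Omega$ hide absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log(dHK)$, but never $\log N$.

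\section{Preliminaries}

\subsection{Time-Inhomogeneous Episodic MDP}

An MDP has a state space $\cS$, which may depend on the stage, a finite action set $\cA$ and a horizon $H$. Taking action $a$ in state $s$ at stage $h$ produces a reward $r\ge0$ and a next state $s'$ from an unknown distribution. We assume that the rewards along a trajectory, started from any stage and state, sum to at most one almost surely. The Bellman operator is $[\cT_hV](s,a)=\EE[r+V(s')\mid s,a]$. We write $V_h^\pi$ and $Q_h^\pi$ for the value functions of a policy $\pi$, and $V_h^*$ and $Q_h^*$ for the optimal ones.

In episode $k\in[K]$, the environment picks an initial state $s_1^k$, possibly depending on the past, and the learner runs a policy $\pi^k$. We write $z_h^k=(s_h^k,a_h^k)$ and $r_h^k$ for the state-action pair and the reward at stage $h$. The regret is
\[
\regret(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big),
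\]
and the switching cost is the number of $k$ with $\pi^{k+1}\ne\pi^k$. For deterministic Markov policies we also define
\begin{equation}\label{eq:var}
\eta_h^k=r_h^k+V_{h+1}^{\pi^k}(s_{h+1}^k)-V_h^{\pi^k}(s_h^k),
\qquad
\var_K=\EE\sum_{k=1}^K\sum_{h=1}^H(\eta_h^k)^2 .
\end{equation}
Within an episode, the $\eta_h^k$ are martingale differences that sum to the return minus its mean. The return lies in $[0,1]$, so $\var_K\le K$.

\subsection{Function Classes and Covering Numbers}

The learner is given classes $\cF_1,\dots,\cF_H$ of functions $\cS\times\cA\to[0,2]$. We set $\cF_{H+1}=\{0\}$ and $V_f(s)=\min\{1,\max_af(s,a)\}$.

\begin{assumption}[Bellman completeness]\label{as:complete}
For every $h\in[H]$ and $g\in\cF_{h+1}$, we have $\cT_hV_g\in\cF_h$.
\end{assumption}

\begin{remark}
For $[0,1]$-valued classes this is the usual assumption \citep{jin2021}. It is implied by the assumption of \citet{zhao2024}, who require $\cF_h$ to contain the first and second moments of $r+V(s')$ for every $V:\cS\to[0,1]$. (Functions exceeding $2$ can be discarded from their class.)
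\end{remark}

\begin{definition}[Eluder dimension, \citealp{russo2013}]
A point $z$ is $\ell$-independent of $z_1,\dots,z_n$ with respect to a class $\cG$ if some $f,f'\in\cG$ satisfy $\sum_{i}(f-f')^2(z_i)\le\ell^2$ and $|f-f'|(z)>\ell$. The eluder dimension $\dim_E(\cG,\ell_0)$ is the largest length of a sequence in which, for some $\ell\ge\ell_0$, each point is $\ell$-independent of the points before it.
\end{definition}

\begin{definition}[Covering number]
An $\epsilon$-cover of $\cG$ is a subset $\cC\subseteq\cG$ such that every $f\in\cG$ is within $\epsilon$ of an element of $\cC$ in the supremum norm. The covering number $N(\cG,\epsilon)$ is the smallest size of an $\epsilon$-cover.
\end{definition}

\begin{remark}\label{rem:linear}
Suppose that a class of $[0,2]$-valued functions lies in a linear space of dimension $d$, and let $\epsilon\le1/2$. Then $\dim_E(\cG,\epsilon)=O(d\log(d/\epsilon))$, by the bound of \citet{russo2013} for linear classes applied in a basis given by a barycentric spanner. A volume argument gives $\log N(\cG,\epsilon)=O(d\log(1/\epsilon))$. The results of \citet{agarwal2023} and \citet{zhao2024} use a generalized eluder dimension, which the latter bound by $\dim_E$ up to logarithmic factors.
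\end{remark}

\section{Algorithm and Key Techniques}

HE-UCB is given in Algorithm~\ref{alg}. Its inputs are $K\ge2$, a number $d\ge1$ with $d\ge\max_h\dim_E(\cF_h,1/(2K))$, and $\epsilon$-covers $\cC_h$ of $\cF_h$ of size at most $N$, where $\epsilon=1/K$. We put $\cC_{H+1}=\{0\}$ and
\[
\cL=\{1,\tfrac12,\dots,2^{-\lceil\log_2K\rceil}\},\qquad L=|\cL|,\qquad \iota=1+\log(KH^2N^2L^2).
\]

\subsection{Surviving Pairs and Optimistic Policy}

The algorithm keeps sets $\cP_h\subseteq\cC_h\times\cC_{h+1}$ that only shrink. A pair $(f,g)$ stands for the hypothesis that $f$ approximates $\cT_hV_g$. Let $\cG_h$ be the set of first coordinates of $\cP_h$, and let $\cG_{H+1}=\{0\}$. Define the upper envelope and the width by
\begin{equation}\label{eq:width}
\bar Q_h(z)=\max_{f\in\cG_h}f(z),\qquad
w_h(z)=\max\big\{|f(z)-f'(z)|:(f,g),(f',g)\in\cP_h\big\}.
\end{equation}
The policy is greedy with respect to $\bar Q_h$. The envelope is never used as a regression target, so neither its complexity nor its Bellman backup enters the analysis.

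For a sample $(z_i,r_i,s_i')$ at stage $h$, we define the residuals and the observed noise level by
\begin{equation}\label{eq:res}
\xi_i(f,g)=f(z_i)-r_i-V_g(s_i'),\qquad y_i=2^{-8}\max_{(f,g)\in\cP_h}\xi_i(f,g)^2 ,
\end{equation}
where $\cP_h$ is the set in force when the sample is collected. Note that $|\xi_i|\le2$ and $y_i\le1/64$. If $\ell<w_h(z_i)\le2\ell$ for some $\ell\in\cL$, the sample is appended to a dataset $\cD_{h,\ell}$. Otherwise its width is at most $1/K$ and it is discarded.

\subsection{Hedged Weights}

A wrong hypothesis is hard to reject if the noise is concentrated on the samples where it errs. Inverse-variance weights prevent this, but Assumption~\ref{as:complete} gives no model of the variance. We instead track the pairs of hypotheses that have met unusually large noise, and we reduce the weight of new samples on which those pairs disagree.

Fix $h$, fix $\ell\le v$ in $\cL$, and number the samples of $\cD_{h,\ell}$ in order of arrival. The parameter $v$ is a guess at the average noise level. For $u=(f,f')\in\cC_h^2$, let $e_i(u)$ be $(f-f')(z_i)/(2\ell)$ clipped to $[-1,1]$. Define recursively
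\begin{gather}
S_t(u)=\sum_{i\le t}\omega_ie_i(u)^2,\qquad W_t(u)=\sum_{i\le t}\omega_ie_i(u)^2y_i,\notag\\
\mu_t(u)\propto\exp\big(W_{t-1}(u)-vS_{t-1}(u)\big),\qquad
\omega_t=\frac1{\max\{1,\ d\cdot\EE_{u\sim\mu_t}[e_t(u)^2]\}},\label{eq:weights}
\end{gather}
where $\mu_t$ is a probability distribution on $\cC_h^2$. The weight $\omega_t$ depends on earlier samples and on $z_t$, but not on $(r_t,s_t')$.

\subsection{Elimination Test}

With these weights, set
\[
X_i=\frac{\ell}{2^9v}\,\omega_i\,e_i(f,f')\,\xi_i(f,g).
\]
A pair $(f,g)$ \emph{passes} at stage $h$ if
\begin{equation}\label{eq:test}
\sum_{i\in\cD_{h,\ell}}(X_i-X_i^2)\le\iota\qquad\text{for all }f'\in\cC_h\text{ and all }\ell\le v\text{ in }\cL.
\end{equation}
The observed term $X_i^2$ takes the place of a known variance bound.

\subsection{Rare Policy Switching}

The sets $\cP_h$, and with them the policy, are updated only when some dataset has grown by a factor of more than $1+1/(8d)$. Counting samples is enough because two surviving hypotheses with the same target differ by at most $2\ell$ on every sample of $\cD_{h,\ell}$. No uncertainty oracle is needed to decide when to switch.

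\begin{algorithm}[t]
\caption{Hedged Elimination with UCB (HE-UCB)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\cP_h=\cC_h\times\cC_{h+1}$, $\cD_{h,\ell}=\emptyset$ and $n_{h,\ell}=0$ for all $h\in[H]$ and $\ell\in\cL$.
\FOR{$k=1,\dots,K$}
\IF{$|\cD_{h,\ell}|>(1+\frac1{8d})n_{h,\ell}$ for some $(h,\ell)$}
\FOR{$h=H,\dots,1$}
\STATE Delete from $\cP_h$ each $(f,g)$ that has $g\notin\cG_{h+1}$ or fails \eqref{eq:test}.
\ENDFOR
\STATE Set $n_{h,\ell}=|\cD_{h,\ell}|$ for all $(h,\ell)$.
\STATE If some $\cP_h$ is empty, stop learning and play a fixed deterministic Markov policy from now on.
\ENDIF
\STATE Run $\pi_h^k(s)\in\arg\max_a\bar Q_h(s,a)$, with ties broken by a fixed rule.
\STATE For each $h$, compute the noise level \eqref{eq:res} of the new sample. If $\ell<w_h(z_h^k)\le2\ell$ for some $\ell\in\cL$, append the sample to $\cD_{h,\ell}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

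We first state the guarantee for HE-UCB, then the lower bounds, and then the minimax regret that they determine together.

\subsection{Regret and Switching Cost}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:complete}, HE-UCB satisfies
\[
\EE[\regret(K)]=O\Big(\sqrt{dH\iota L\cdot\var_K}+dH^2\iota L\Big)
=\tilde O\Big(\sqrt{dHK\log N}+dH^2\log N\Big).
\]
Its switching cost is always at most $HL(1+9d\log K)=\tilde O(dH)$.
\end{theorem}

With adversarial initial states, $\tilde\Omega(dH)$ switches are necessary for sublinear regret even in linear MDPs \citep{gao2021,zhao2024}. So the switching cost is optimal up to logarithmic factors. In a linear MDP \citep{jin2020}, the linear functions with values in $[0,2]$ satisfy Assumption~\ref{as:complete}, and Remark~\ref{rem:linear} gives the following.

\begin{corollary}
In a linear MDP of dimension $d$, HE-UCB has expected regret $\tilde O(d\sqrt{HK}+d^2H^2)$ and switching cost $\tilde O(dH)$.
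\end{corollary}

The corresponding additive term in \citet{zhao2024} is $H^{2.5}d^5\sqrt{H+d^2}$.

\subsection{Lower Bound on the Burn-In}

We call $\cF$ a \emph{$(d,H,N)$-class} if each of $\cF_1,\dots,\cF_H$ has at most $N$ elements and lies in a linear space of dimension at most $d$. Such a class has eluder dimension $\tilde O(d)$. Throughout, $C$ is a sufficiently large absolute constant, and
\[
\zeta=\lceil C\log(dH)\rceil,\qquad
\Gamma=\min\bigg\{H,\ \sqrt{\frac{dH}{H+\log N}}\bigg\}.
\]

\begin{theorem}\label{thm:lower}
Suppose that $d\ge H$, $\zeta\le\log N\le d$ and $\Gamma\ge\zeta^3$. There is a $(d,H,N)$-class with the following property. For every $K$ and every algorithm, some MDP satisfying Assumption~\ref{as:complete} has
\[
\EE[\regret(K)]\ge\frac18\min\bigg\{K,\ \Big\lfloor\frac{\Gamma\,dH\log N}{\zeta^{10}}\Big\rfloor\bigg\}.
\]
This MDP is finite and has deterministic rewards and a fixed initial state.
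\end{theorem}

A bound without burn-in would end the linear phase after $\tilde O(dH\log N)$ episodes, and $\Gamma$ is the factor by which that fails. If $d\ge H(H+\log N)$, then $\Gamma=H$. At the other extreme $\log N\approx d$, we still have $\Gamma\ge\sqrt{H/2}$. So a regret of $\tilde O(d\sqrt{HK})$ for all $K$ is also impossible for general classes.

The next proposition adapts the standard lower bound for the leading term to all pairs $(d,N)$.

\begin{proposition}\label{prop:leading}
Suppose that $H\ge2$ and $\zeta\le\log N\le d$. For every $K$ there is a $(d,H,N)$-class such that every algorithm has expected regret $\Omega(\min\{K,\sqrt{dHK\log N/\zeta}\})$ in some MDP satisfying Assumption~\ref{as:complete}.
\end{proposition}

\begin{corollary}\label{cor:minimax}
Suppose that $H\ge2$, $\log N\ge\zeta$ and $d\ge H(H+\log N)$. Then for every $K\ge2$,
\[
\sup_{\cF}\ \inf_{\mathrm{Alg}}\ \sup_{\cM}\ \EE[\regret(K)]
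=\tilde\Theta\Big(\min\Big\{K,\ \sqrt{dHK\log N}+dH^2\log N\Big\}\Big),
\]
where $\cF$ ranges over $(d,H,N)$-classes and $\cM$ over MDPs for which $\cF$ is complete. In particular, the optimal burn-in is $\tilde\Theta(dH^3\log N)$ episodes.
\end{corollary}

The upper bound holds for all classes of eluder dimension $d$. So Theorem~\ref{thm:upper} is also optimal in this regime when $d$ is read as the eluder dimension.

\paragraph{The hard instance.}
We outline the construction for $\Gamma=H$. The only reward is hidden at one of many goals. Each goal is at the end of its own \emph{lane}, which has $n\approx H$ rounds. In each round the learner must guess a secret word, and a wrong guess raises the probability of failure by $\tilde\Theta(1/n)$. Guessing blindly almost never reaches the goal. Failure in a single round is rare, so it is a signal of variance $\tilde O(1/n)$ about the secret.

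If each lane had its own features, this would cost only $\tilde O(dH\log N)$ episodes. Instead, $n$ lanes pass through each \emph{station}. For every lane $j$ at the station, a guess has exactly the same effect on the value of reaching goal $j$, whichever lane the learner is on. So the lanes can share features, and the dimension drops by a factor of $n$. But if the learner is not on lane $j$, the guess acts through a coin that is nearly fair. This signal has constant variance and carries about $n$ times less information. Sharing therefore lowers the dimension without lowering the number of episodes needed.

Two constraints make this delicate. First, a value function has total variance $O(1)$ along any trajectory, so the coin for lane $j$ can matter only $O(1)$ times in a run. We take the lanes to be lines over a finite field, which meet at most once. Second, the prize for the coin must be valuable without giving easy access to goal $j$. The prize is a \emph{ticket} to run lane $j$ in a later block, where the secrets are new and the chance of reaching the goal is four times smaller. After logarithmically many blocks the prize is negligible. Appendix~\ref{app:lower} gives the proof.

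\section{Conclusion and Future Work}

We showed that RL under Bellman completeness has an unavoidable burn-in, and we determined the minimax regret at every sample size when $d\ge H(H+\log N)$. It is attained with Markov policies and $\tilde O(dH)$ switches. Three questions remain open: the exact additive term for smaller $d$, whether the optimal bound can be attained with a regression oracle, and whether linear MDPs can be learned without burn-in. By Theorem~\ref{thm:lower}, a positive answer to the last question must use more than completeness, eluder dimension and covering number.

\appendix

\section{Additional Related Work}

\subsection{RL with Linear Function Approximation}

For linear MDPs, \citet{he2023} and \citet{agarwal2023} matched the lower bound of \citet{zhou2021} for large $K$. Recently \citet{zhao2026} gave an efficient variance-dependent algorithm, with additive term $d^5H^4$ in their normalization. Linear Bellman completeness was studied by \citet{zanette2020}, and \citet{fan2026} gives a polynomial-time algorithm for it under a boundedness assumption. The $\Omega(dH\sqrt K)$ lower bound of \citet{zanette2020} allows noise of constant variance at every stage. Bounded total reward rules this out, so there is no conflict with Theorem~\ref{thm:upper}.

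\subsection{RL with General Function Approximation}

\citet{wang2020} studied classes of bounded eluder dimension under completeness for all value functions, and \citet{jin2021} under Assumption~\ref{as:complete}. Without completeness, exponential lower bounds hold even for linear classes \citep{weisz2021}. Our hard instance shares with that work the device of scaling values down geometrically along the horizon. The use of lines with small pairwise intersections is the design of \citet{nisan1994}. Acting greedily on the envelope of a version space goes back to \citet{wen2013} and \citet{russo2013}. Rare switching goes back to \citet{abbasi2011}, and $\tilde O(dH)$ switches for general classes were obtained by \citet{xiong2023} and \citet{zhao2024}.

\subsection{Learning with Unknown Variances}

Splitting samples by width is due to \citet{auer2002}. It was used for unknown variances by \citet{zhao2023}, \citet{pacchiano2025} and \citet{jia2024}, and clipped test functions appear in \citet{zhang2021}. For contextual bandits with general classes and total variance $\Lambda$, \citet{pacchiano2025} and \citet{jia2024} obtain the leading term $\tilde O(d\sqrt{\Lambda\log N})$. \citet{ye2025} obtain a $\sqrt d$ dependence under a fourth-moment condition. The weights \eqref{eq:weights}, which are built on Hedge \citep{freund1997}, give $\sqrt d$ with no such condition.

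\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

A superscript $k$ marks the sets and functions in force during episode $k$. We write $y_h^k$ for the noise level of the sample at stage $h$ of that episode. If the algorithm has stopped learning, we set $w_h^k=0$ and $y_h^k=0$. The lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\subsection{High Probability Event}

For each $g\in\cC_{h+1}$, fix $f^g\in\cC_h$ with $\|f^g-\cT_hV_g\|_\infty\le\epsilon$. It exists by Assumption~\ref{as:complete}. Let $\cE_k$ be the event that no pair $(f^g,g)$ has failed \eqref{eq:test} in any update up to and including the one at the start of episode $k$. This event is determined by the first $k-1$ episodes.

\begin{lemma}\label{lem:event}
For every $k\in[K]$, $\PP(\cE_k)\ge1-1/(KH)$.
\end{lemma}

\subsection{Optimism and Accuracy of Surviving Values}

Define $U_{H+1}^k=0$ and
\[
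U_h^k(s)=\EE^{\pi^k}\bigg[\sum_{h'=h}^H\big(w_{h'}^k(s_{h'},a_{h'})+\epsilon\big)\,\bigg|\,s_h=s\bigg].
\]

\begin{lemma}\label{lem:value}
On $\cE_k$, the algorithm has not stopped learning by episode $k$, and for all $h$, $s$ and $f\in\cG_h^k$,
\[
|f(s,\pi_h^k(s))-V_h^{\pi^k}(s)|\le U_h^k(s),\qquad |V_f(s)-V_h^{\pi^k}(s)|\le U_h^k(s).
\]
Moreover, $V_1^*-V_1^{\pi^k}\le U_1^k+H\epsilon$.
\end{lemma}

\subsection{Size of the Datasets}

The next lemma is where the hedged weights are used. It holds for every sequence of observations.

\begin{lemma}\label{lem:count}
Let $n$ be the final size of $\cD_{h,\ell}$, and let $Y$ be the sum of $y_i$ over this dataset. Then
\[
n\ell^2\le2^{16}d\iota,\qquad n\ell\le2^{16}\sqrt{d\iota(d\iota+Y)}.
\]
\end{lemma}

\subsection{Proof of Regret Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Y_{\mathrm{tot}}=\sum_{k,h}y_h^k$. Samples in $\cD_{h,\ell}$ have width at most $2\ell$, and discarded samples have width at most $1/K$. Summing Lemma~\ref{lem:count} over the $HL$ datasets and using the Cauchy--Schwarz inequality gives
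\begin{equation}\label{eq:sums}
\sum_{k,h}w_h^k(z_h^k)^2=O(dH\iota L),\qquad
\sum_{k,h}w_h^k(z_h^k)=O\Big(\sqrt{dH\iota L\,Y_{\mathrm{tot}}}+dH\iota L\Big).
\end{equation}
Lemmas~\ref{lem:event} and~\ref{lem:value}, with $\epsilon=1/K$, give
\begin{equation}\label{eq:reg}
\EE[\regret(K)]\le1+2H+\EE\sum_{k,h}w_h^k(z_h^k).
\end{equation}

We now bound $\EE Y_{\mathrm{tot}}$. On $\cE_k$, Lemma~\ref{lem:value} shows that every $(f,g)\in\cP_h^k$ satisfies
\[
|f(z_h^k)-r_h^k-V_g(s_{h+1}^k)|\le|\eta_h^k|+U_h^k(s_h^k)+U_{h+1}^k(s_{h+1}^k).
\]
Hence $y_h^k\le(\eta_h^k)^2+U_h^k(s_h^k)^2+U_{h+1}^k(s_{h+1}^k)^2$ on $\cE_k$. By Jensen's inequality and the Cauchy--Schwarz inequality,
\[
\EE\big[U_h^k(s_h^k)^2\big]\le2H\sum_{h'=1}^H\EE\big[w_{h'}^k(z_{h'}^k)^2\big]+2H^2\epsilon^2.
\]
Sum over $k$ and $h$, and apply the first bound in \eqref{eq:sums}. The complements of the events $\cE_k$ contribute at most $1$ in total. Therefore
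\[
\EE Y_{\mathrm{tot}}\le\var_K+O(dH^3\iota L).
\]
Combining this with \eqref{eq:reg}, the second bound in \eqref{eq:sums} and Jensen's inequality proves the regret bound.

The policy changes only at updates. A given dataset is nonempty when it first triggers an update, and it grows by a factor of more than $1+1/(8d)$ between two updates that it triggers. Its size is at most $K$, and $\log(1+1/(8d))\ge1/(9d)$. So it triggers at most $1+9d\log K$ updates. There are $HL$ datasets.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Construction}

The construction has positive integer parameters $n,q,R,m,M$, which are chosen in Appendix~\ref{app:param}. They satisfy
\begin{equation}\label{eq:cond}
q\text{ is prime},\qquad q\ge n\ge80\zeta,\qquad H\ge2+\zeta(n+1)R.
\end{equation}
There are $\zeta$ blocks. Each block has $n+1$ rounds, and each round occupies $R$ stages. (The case $R=1$ contains all the ideas.) Put
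\[
p_0=\frac1{4n},\qquad p=\frac{4\zeta}{n}\le\frac1{20},\qquad u_b=4^{-b},\qquad
v_{b,t}=u_{b+2}+(u_b-u_{b+2})(1-p_0)^{1-t}.
\]
Since $(1-p_0)^n\ge3/4$, we have $u_b=v_{b,1}\le v_{b,t}\le1/3$ for $b\ge1$ and $t\in[n+1]$.

\paragraph{Lanes and stations.}
The set of lanes is $\cJ=\{0,\dots,q-1\}\times\{0,\dots,n-1\}$. In round $t$, lane $j=(j_1,j_2)$ is at station $c_t(j)=(j_1+j_2t)\bmod q$. Two distinct lanes \emph{meet} in round $t$ if they are at the same station. Each station holds exactly $n$ lanes in each round. Since $q$ is prime and $n\le q$, two distinct lanes meet in at most one round $t\in[n]$.

\paragraph{Secrets.}
A \emph{word} is an element of $[M]^m$. For words $x,x'$, let $\rho(x,x')\in[0,1]$ be the fraction of positions at which they differ. The transitions depend on a collection $\theta$ of secret words $\theta_{j,b,t}$, for $j\in\cJ$, $b\in[\zeta]$ and $t\in[n]$.

\paragraph{States.}
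There is a start state at stage $1$, an absorbing sink, and an absorbing state $\goal_j$ for each lane $j$. The other states are the \emph{runner states} $(i,b,t,\alpha,O)$. Here $i\in\cJ$ is the lane, $b\in[\zeta]$ is the block and $t\in[n+1]$ is the round. The bit $\alpha$ is $1$ if the runner is \emph{alive}, and $O\subseteq\cJ\setminus\{i\}$ is a set of offers. This state is \emph{scheduled} at stage
\[
2+\big((b-1)(n+1)+t-1\big)R+(c_t(i)\bmod R)\ \le\ H-1.
\]
It belongs to the state space at stages from $2$ up to its scheduled stage. Before the scheduled stage, every action leaves it unchanged.

\paragraph{Actions and transitions.}
An action is either a word or a \emph{ticket} $(j,b')\in\cJ\times[\zeta+2]$. \emph{Redeeming} the ticket $(j,b')$ leads to $(j,b',1,1,\emptyset)$ if $b'\le\zeta$. If $b'>\zeta$, it leads to $\goal_j$ with probability $u_{b'}$ and to the sink otherwise. In the start state, the tickets $(j,1)$ are redeemed, and all other actions lead to the sink. At the scheduled stage of $(i,b,t,\alpha,O)$, the rules are as follows.
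\begin{enumerate}
\item A ticket $(j,b')$ is redeemed if $b'=b+2$, or if $b'=b+1$ and $j\in O$. Any other ticket leads to the sink.
\item If $t=n+1$, a word leads to $\goal_i$ with probability $\alpha v_{b,n+1}$ and to the sink otherwise.
\item If $t\le n$, a word $x$ leads to $(i,b,t+1,\alpha',O')$. Only lanes that meet $i$ in round $t$ can belong to $O'$. The bit $\alpha'$ and the memberships of these lanes $j$ are independent, with
\begin{align}
\PP(\alpha'=1)&=\alpha\big(1-p_0-p(1-p_0)^t\rho(x,\theta_{i,b,t})\big),\label{eq:own}\\
\PP(j\in O')&=\tfrac12-5\alpha p\,\rho(x,\theta_{j,b,t}).\label{eq:offer}
\end{align}
\end{enumerate}
Each runner state produced by these rules is scheduled at a later stage, so the dynamics are well defined. A runner that is no longer alive stays on its lane and still receives offers. This ensures that the secrets of one lane do not affect the value of reaching another lane's goal.

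\paragraph{Rewards.}
In the MDP $\cM_{j,\theta}$, the reward is $1$ in state $\goal_j$ at stage $H$, and it is $0$ everywhere else. We write $\cM_{0,\theta}$ for the MDP with the same transitions and no reward.

\subsection{Value Functions and Completeness}

Let $Q_h^{j,\theta}$ be the optimal action-value function of $\cM_{j,\theta}$. Define
\[
\Phi^j(i,b,t,\alpha)=
\begin{cases}
v_{b,t}&\text{if $i=j$ and $\alpha=1$},\\
(u_{b+1}+u_{b+2})/2&\text{if $i\ne j$ and they meet in some round of $\{t,\dots,n\}$},\\
u_{b+2}&\text{otherwise}.
\end{cases}
\]

\begin{lemma}\label{lem:hardvalue}
In $\cM_{j,\theta}$, the optimal value of the start state is $1/4$, and that of a runner state $(i,b,t,\alpha,O)$ is
\begin{equation}\label{eq:V}
\max\big\{\Phi^j(i,b,t,\alpha),\ u_{b+1}\ind\{j\in O\}\big\}.
\end{equation}
In particular, the optimal state values do not depend on $\theta$. If $t\le n$, then at the scheduled stage the optimal action value of a word $x$ is
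\begin{equation}\label{eq:Q}
\Phi^j(i,b,t,\alpha)-\tfrac{15}{16}\,p\,u_b\cdot\alpha\,\ind\{c_t(i)=c_t(j)\}\,\rho(x,\theta_{j,b,t}).
\end{equation}
\end{lemma}

\begin{proof}
Waiting does not change values, so we use backward induction on $(b,t)$. Consider the value of redeeming a ticket $(j',b')$ with $b'>b$. It equals $u_{b'}$ if $j'=j$, and it is at most $u_{b'+1}$ otherwise. This follows from the induction hypothesis if $b'\le\zeta$, and from the definition if $b'>\zeta$. So the best ticket is worth $u_{b+1}$ if $j\in O$, and $u_{b+2}$ otherwise.

If $t=n+1$, a word is worth $\alpha v_{b,n+1}\ind\{i=j\}$, and \eqref{eq:V} follows. Now let $t\le n$. There are four cases for the value of a word $x$. We abbreviate $\rho=\rho(x,\theta_{j,b,t})$.
\begin{itemize}
\item If $i=j$ and $\alpha=1$, the next value is $v_{b,t+1}$ when $\alpha'=1$ and $u_{b+2}$ otherwise. By \eqref{eq:own}, its mean is
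\[
u_{b+2}+\big(1-p_0-p(1-p_0)^t\rho\big)(u_b-u_{b+2})(1-p_0)^{-t}=v_{b,t}-\tfrac{15}{16}p\,u_b\rho.
\]
\item If $i=j$ and $\alpha=0$, the next value is always $u_{b+2}$.
\item If $i\ne j$ and they meet in round $t$, they do not meet in a later round of $[n]$. The next value is $u_{b+1}$ when $j\in O'$ and $u_{b+2}$ otherwise. By \eqref{eq:offer} and $u_{b+1}-u_{b+2}=\frac3{16}u_b$, its mean is $(u_{b+1}+u_{b+2})/2-\frac{15}{16}p\,u_b\alpha\rho$.
\item If $i\ne j$ and they do not meet in round $t$, then $j\notin O'$. The next value is always $\Phi^j(i,b,t+1,\alpha')=\Phi^j(i,b,t,\alpha)$.
\end{itemize}
This proves \eqref{eq:Q}. Its maximum over words is $\Phi^j(i,b,t,\alpha)\ge u_{b+2}$, attained at $x=\theta_{j,b,t}$. Comparing with the best ticket gives \eqref{eq:V}. In the start state the best action is the ticket $(j,1)$, which is worth $u_1=1/4$.
\end{proof}

The function class is $\cF_h=\{Q_h^{j,\theta}\}$, where $j$ and $\theta$ range over all their values.

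\begin{lemma}\label{lem:class}
Every $\cM_{j^*,\theta^*}$ with $j^*\in\cJ$ satisfies Assumption~\ref{as:complete} with this class. Each $\cF_h$ has at most $qnM^m$ elements and lies in a linear space of dimension at most $qn+\lceil q/R\rceil mM$.
\end{lemma}

\begin{proof}
At stage $H$ we have $\cT_H0=Q_H^{j^*,\theta^*}\in\cF_H$. Let $h<H$ and $g=Q_{h+1}^{j,\theta}$. By Lemma~\ref{lem:hardvalue}, $V_g$ is also the optimal value function of $\cM_{j,\theta^*}$ at stage $h+1$. The MDPs $\cM_{j,\theta^*}$ and $\cM_{j^*,\theta^*}$ have the same transitions and no reward at stage $h$. Hence $\cT_hV_g=Q_h^{j,\theta^*}\in\cF_h$.

Only the transitions in rule 3 depend on $\theta$, and the state values do not. So $Q_h^{j,\theta}$ is the sum of a function determined by $j$ and the second term of \eqref{eq:Q}, extended by zero. There are $qn$ functions of the first kind. If any runner state is scheduled at stage $h$, then $h$ determines $(b,t)$. So the second term depends on $\theta$ through the single word $\theta_{j,b,t}$, which gives the bound on $|\cF_h|$. The second term is a linear combination of the indicators
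\[
\ind\{\text{the state is alive, is scheduled at $h$ and is at station $c$; the action is a word with $x_l\ne\sigma$}\}.
\]
Here $l\in[m]$, $\sigma\in[M]$, and $c$ ranges over one residue class modulo $R$ in $\{0,\dots,q-1\}$. There are at most $\lceil q/R\rceil mM$ such indicators.
\end{proof}

\subsection{Most Goals Are Never Reached}

\begin{lemma}\label{lem:info}
Draw $\theta$ uniformly, and run any algorithm for $K$ episodes in $\cM_{0,\theta}$. Then
\[
\frac1{|\cJ|}\sum_{j\in\cJ}\PP(\goal_j\text{ is visited})
\le K4^{-\zeta}+\zeta Ke^{-\zeta}+\frac{2\zeta}M+4\zeta\bigg(\frac{142\,p^2K}{qMm^2}\bigg)^{1/3}.
\]
\end{lemma}

\begin{proof}
Say that an episode \emph{completes} $(j,b)$ if it reaches a state of the form $(j,b,n+1,1,O)$. Let $A_{j,b}$ be the event that some episode does so. An episode can reach $\goal_j$ only by completing some $(j,b)$ or by redeeming a ticket with $b'>\zeta$. It redeems at most one such ticket. Thus
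\begin{equation}\label{eq:goal}
\PP(\goal_j\text{ is visited})\le K4^{-\zeta}+\sum_{b=1}^\zeta\PP(A_{j,b}).
\end{equation}
Fix $b$ for the rest of the proof.

\emph{Step 1: completing a lane requires good guesses.}
On $A_{j,b}$, let $\hat x_{j,1},\dots,\hat x_{j,n}$ be the words played in rounds $1,\dots,n$ of block $b$ in the first episode that completes $(j,b)$. By \eqref{eq:own}, a word at distance $\rho$ from the secret keeps the runner alive with probability at most $e^{-p\rho/2}$. Fix $\theta$ and an episode, and let $\rho_1,\rho_2,\dots$ be the distances of the words played on lane $j$ in block $b$. Then
\[
\ind\{\text{the episode reaches round $t+1$ of $(j,b)$ alive}\}\cdot\exp\Big(\frac p2\sum_{\tau\le t}\rho_\tau\Big)
\]
is a supermartingale in $t$ with initial value at most one. So the probability that this episode completes $(j,b)$ with $\sum_{t\le n}\rho_t>n/2$ is at most $e^{-pn/4}=e^{-\zeta}$. If no episode does this, then on $A_{j,b}$ at least half of the $nm$ letters $\hat x_{j,t,l}$ are correct. Hence
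\begin{equation}\label{eq:step1}
\PP(A_{j,b})\le Ke^{-\zeta}+\frac2{nm}\sum_{t=1}^n\sum_{l=1}^m\PP\big(A_{j,b}\text{ and }\hat x_{j,t,l}=\theta_{j,b,t,l}\big).
\end{equation}

\emph{Step 2: information about one letter.}
Fix $(j,t,l)$, and condition on all letters of $\theta$ except $\theta_{j,b,t,l}$. For $\sigma\in\{0,1,\dots,M\}$, let environment $\sigma$ be the one in which this letter equals $\sigma$. The value $0$ matches no letter that the learner can play. The transitions of environments $0$ and $\sigma$ differ only when an alive runner at station $c_t(j)$ plays a word with $x_l=\sigma$ at its scheduled stage in round $t$ of block $b$. In that case exactly one of the independent Bernoulli variables in rule 3 changes its mean. We use the bound $\KL(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a'))\le(a-a')^2/(a'(1-a'))$.
\begin{itemize}
\item If the runner is on lane $j$, its failure probability lies in $[p_0,1/2]$ and changes by at most $p/m$. The divergence is at most $8np^2/m^2$.
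\item If the runner is on another lane, the probability \eqref{eq:offer} lies in $[1/4,1/2]$ and changes by $5p/m$. The divergence is at most $134p^2/m^2$.
\end{itemize}
Let $T_{j,t}$ be the number of episodes in which an alive runner on lane $j$ plays a word at its scheduled stage in round $t$ of block $b$. Let $T'_{j,t}$ be the sum of $T_{i,t}$ over the $n-1$ lanes $i$ that meet $j$ in round $t$. Put
\[
I_{j,t}=\frac{p^2}{m^2}\,\EE\big[8nT_{j,t}+134T'_{j,t}\big].
\]
Apply Lemma~\ref{lem:symbol} to the disjoint events $A_{j,b}\cap\{\hat x_{j,t,l}=\sigma\}$. Then average over the other letters, using the concavity of the cube root. This gives
\begin{equation}\label{eq:step2}
\PP\big(A_{j,b}\text{ and }\hat x_{j,t,l}=\theta_{j,b,t,l}\big)\le\frac1M+2\Big(\frac{I_{j,t}}M\Big)^{1/3}.
\end{equation}

\emph{Step 3: averaging over lanes.}
An episode uses at most one lane in block $b$. So $\sum_jT_{j,t}\le K$ and $\sum_jT'_{j,t}\le nK$. Since $|\cJ|=qn$, the average of $I_{j,t}$ over $j$ is at most $142p^2K/(qm^2)$. Substitute \eqref{eq:step2} into \eqref{eq:step1}, average over $j$ using concavity again, and apply \eqref{eq:goal}.
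\end{proof}

\subsection{Choice of Parameters and Proof of the Lower Bound}\label{app:param}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By the choice of $C$, we may assume that $\zeta$ exceeds any given absolute constant. Recall that $H\ge\Gamma\ge\zeta^3$ and $\log N\ge\zeta$. Set
\begin{gather*}
m=\Big\lceil\frac{\log N}{\zeta^2}\Big\rceil,\qquad
M=\max\Big\{64\zeta,\Big\lceil\frac H{4m}\Big\rceil\Big\},\qquad
D=\Big\lfloor\frac d{2mM}\Big\rfloor,\\
n=\Big\lfloor\frac\Gamma{16\zeta}\Big\rfloor,\qquad
R=\Big\lfloor\frac H{8\zeta n}\Big\rfloor.
\end{gather*}
Then $H/4\le mM\le(H+\log N)/4\le d/2$. It follows that $D\ge1$, that $d/(4mM)\le D\le2d/H$, and that $DH\ge\Gamma^2$. We also have $n\ge\Gamma/(32\zeta)\ge80\zeta$, $R\ge2$ and $Rn\ge H/(16\zeta)$. By Bertrand's postulate, we can choose a prime $q\in[DR/2,DR]$.

The conditions \eqref{eq:cond} hold, because
\[
q\ge\frac{DH}{32\zeta n}\ge\frac{\Gamma^2}{32\zeta n}\ge n,\qquad 2+\zeta(n+1)R\le2+\frac H4\le H.
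\]
Next, $qn\le DRn\le d/2$ and $\lceil q/R\rceil mM\le DmM\le d/2$. Also
\[
\log(qnM^m)\le(m+1)\log d\le\Big(\frac{\log N}{\zeta^2}+2\Big)\frac\zeta C\le\log N.
\]
By Lemma~\ref{lem:class}, $\cF$ is a $(d,H,N)$-class.

Let $K_0=\lfloor\Gamma dH\log N/\zeta^{10}\rfloor$ and $K'=\min\{K,K_0\}$. We apply Lemma~\ref{lem:info} to the first $K'$ episodes of the algorithm, extending the algorithm arbitrarily to any history on which it is undefined. Each of the four terms is at most $1/32$. For the first two, this holds because $K_0\le(dH)^2\le e^{2\zeta/C}$. For the third, it holds because $M\ge64\zeta$. For the fourth, note that
\[
qMm^2n^2\ge\frac{DmM}2\cdot Rn\cdot m\cdot n\ge\frac d8\cdot\frac H{16\zeta}\cdot\frac{\log N}{\zeta^2}\cdot\frac\Gamma{32\zeta}\ge2^{-12}\zeta^6K_0 .
\]
Since $p=4\zeta/n$, the fourth term is $O(\zeta^{-1/3})$.

Now draw $j^*$ and $\theta$ uniformly and independently. The MDPs $\cM_{j^*,\theta}$ and $\cM_{0,\theta}$ behave identically until $\goal_{j^*}$ is first visited. So in $\cM_{j^*,\theta}$, the learner visits this goal within $K'$ episodes with probability at most $1/8$. Its expected total reward in these episodes is therefore at most $K'/8$, while the optimal total is $K'/4$ by Lemma~\ref{lem:hardvalue}. Later episodes have nonnegative expected regret. Hence the expected regret is at least $K'/8$ for some $(j^*,\theta)$.
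\end{proof}

\section{Proof of Proposition \ref{prop:leading} and Corollary \ref{cor:minimax}}

\begin{proof}[Proof of Proposition~\ref{prop:leading}]
We use a single chain, as in \citet{zhou2021}. Set
\[
n=H-1,\quad m=\Big\lfloor\frac{\log N}\zeta\Big\rfloor,\quad M=\Big\lfloor\frac{d-1}m\Big\rfloor,\quad p_0=\frac1{4n},\quad
p=\min\bigg\{p_0,\sqrt{\frac{Mm^2}{2^{15}nK}}\bigg\}.
\]
Then $m\ge1$, $M\ge16$, $M^m\le N$ and $Mm^2=\Omega(d\log N/\zeta)$. There are two states, alive and an absorbing sink, and each episode starts alive. At stage $h\le n$, the word $x\in[M]^m$ keeps the state alive with probability $1-p_0-p\rho(x,\theta_h)$, where $\theta_h$ is a secret word. The only reward is $1$ for being alive at stage $H$. In the alive state,
\[
Q_h^\theta(x)=(1-p_0)^{H-h}-p(1-p_0)^{H-h-1}\rho(x,\theta_h)\qquad(h\le n).
\]
The state values do not depend on $\theta$. So $\cF_h=\{Q_h^\theta\}$ is complete, as in Lemma~\ref{lem:class}. It has at most $M^m$ elements and spans at most $1+mM\le d$ dimensions.

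Draw $\theta$ uniformly, and let $k\in[K]$ be uniform and independent of everything else. Fix $h\le n$ and $l\in[m]$. Apply Lemma~\ref{lem:symbol} to the events ``episode $k$ is alive at stage $h$ and plays a word with $x_l=\sigma$''. As in Step 2 of Lemma~\ref{lem:info}, each episode contributes divergence at most $8np^2/m^2$. So the probability of being alive and playing the correct letter is at most
\[
\frac1M+2\Big(\frac{8np^2K}{Mm^2}\Big)^{1/3}\le\frac1{16}+\frac18<\frac14.
\]
The episode is alive at stage $h$ with probability at least $(1-2p_0)^n\ge1/2$. Hence $\EE[\ind\{\text{alive}\}\rho(x,\theta_h)]\ge1/4$ for the word $x$ played there. The expected regret of an episode is the expected sum of the gaps $V_h^*-Q_h^*$, and each gap in the alive state is at least $p\rho/2$. The expected regret is therefore at least $Knp/8=\Omega(\min\{K,\sqrt{Mm^2nK}\})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
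The upper bound follows from Theorem~\ref{thm:upper}, Remark~\ref{rem:linear} and $\regret(K)\le K$. For the lower bound, the hypothesis gives $\Gamma=H$. If $H\ge\zeta^3$, take the larger of the bounds in Theorem~\ref{thm:lower} and Proposition~\ref{prop:leading}. If $H<\zeta^3$, then
\[
\min\{K,dH^2\log N\}\le\zeta^3\min\{K,dH\log N\}\le\zeta^3\min\{K,\sqrt{dHK\log N}\},
\]
so Proposition~\ref{prop:leading} alone suffices. The two terms of the bound are equal at $K=dH^3\log N$.
\end{proof}

\section{Proof of Lemmas in Appendix \ref{app:upper}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:event}}

Fix $h$, $g$, $f'$ and $\ell\le v$, and consider the test of $(f^g,g)$. Let $X^k$ be the term that episode $k$ contributes, with $X^k=0$ if that episode adds nothing to $\cD_{h,\ell}$. Condition on the history up to and including $z_h^k$. This fixes the dataset that the sample joins, its weight and its factor $e(f^g,f')$. The conditional mean of the residual is $f^g(z_h^k)-[\cT_hV_g](z_h^k)$, which is at most $\epsilon$ in absolute value. So the conditional mean of $X^k$ is at most $\epsilon$.

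We have $|X^k|\le1/2$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Therefore $\exp\big(\sum_{i\le k}(X^i-(X^i)^2)-k\epsilon\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality and $K\epsilon=1$, the sum exceeds $\iota$ for some $k\le K$ with probability at most $e^{1-\iota}$. There are at most $HN^2L^2$ choices of $(h,g,f',\ell,v)$, and $HN^2L^2e^{1-\iota}=1/(KH)$. \qed

\subsection{Proof of Lemma \ref{lem:value}}

Work on $\cE_k$ and drop the superscript $k$. Every $(f,g)\in\cP_h$ has $g\in\cG_{h+1}$, because updates run backward in $h$. Conversely, a pair $(f^g,g)$ can be deleted only after $g$ has left $\cG_{h+1}$, and the sets only shrink. So $(f^g,g)\in\cP_h$ for every $g\in\cG_{h+1}$. By \eqref{eq:width}, every $(f,g)\in\cP_h$ then satisfies
\begin{equation}\label{eq:bell}
|f-\cT_hV_g|\le w_h+\epsilon\quad\text{pointwise}.
\end{equation}
Define $f_{H+1}^*=0$, and let $f_h^*=f^g$ with $g=f_{h+1}^*$. By backward induction, $f_h^*\in\cG_h$ and $\|f_h^*-Q_h^*\|_\infty\le(H-h+1)\epsilon$. In particular, no $\cP_h$ has become empty.

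We prove the two inequalities by backward induction on $h$. The second is trivial at stage $H+1$. Let $(f,g)\in\cP_h$ and $z=(s,\pi_h(s))$. By \eqref{eq:bell} and the induction hypothesis for $g$,
\[
|f(z)-V_h^\pi(s)|\le w_h(z)+\epsilon+\EE[U_{h+1}(s')\mid z]=U_h(s).
\]
This is the first inequality, for every $f\in\cG_h$. Since $\pi$ is greedy with respect to the envelope,
\[
f(z)\le\max_af(s,a)\le\max_a\bar Q_h(s,a)=\max_{f'\in\cG_h}f'(z).
\]
Both ends are within $U_h(s)$ of $V_h^\pi(s)$. Truncation at $1$ does not increase the distance to $V_h^\pi(s)\in[0,1]$, which gives the second inequality. Finally, $V_1^*\le V_{f_1^*}+H\epsilon\le V_1^\pi+U_1+H\epsilon$. \qed

\subsection{Proof of Lemma \ref{lem:count}}

Fix $v\in\cL$ with $v\ge\ell$, and use the weights \eqref{eq:weights} for $(h,\ell,v)$. Put $a_t=\EE_{u\sim\mu_t}[e_t(u)^2]$, so that $\omega_ta_t=\min\{a_t,1/d\}$. Call sample $t$ \emph{heavy} if $a_t>1/d$, and \emph{light} otherwise. Light samples have $\omega_t=1$. Define
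\[
\beta=\frac{2^{10}v\iota}{\ell^2}+\frac{\iota+2Y/d}v\ \ge1 .
\]

\emph{Step 1: the Hedge potential.}
Let $Z_t=\sum_{u\in\cC_h^2}\exp(W_t(u)-vS_t(u))$, so that $\log Z_0\le2\log N\le\iota$. For $\gamma,y,v\in[0,1]$, convexity gives
\[
e^{\gamma(y-v)}\le1+\gamma(e^{y-v}-1)\le1+\gamma(2y-v/2),
\]
where the last step uses $e^y\le1+2y$ and $e^{-v}\le1-v/2$. Apply this with $\gamma=\omega_te_t(u)^2$, and average over $u\sim\mu_t$:
\[
\log\frac{Z_t}{Z_{t-1}}\le\omega_ta_t\Big(2y_t-\frac v2\Big)\le\frac{2y_t}d-\frac v{2d}\ind\{t\text{ is heavy}\}.
\]
Summing over samples has two consequences. First, for all $t$ and $u$,
\begin{equation}\label{eq:hedge}
W_t(u)-vS_t(u)\le\log Z_t\le\iota+2Y/d.
\end{equation}
Second, $Z_n\ge1$ because of the pairs $u=(f,f)$. So the number of heavy samples is at most $(2d/v)(\iota+2Y/d)\le2d\beta$.

\emph{Step 2: surviving pairs are close.}
Fix a sample $t$, and let $t_0$ be the size of the dataset at the last update before this sample was collected ($t_0=0$ if there was none). The switching rule gives $t-1-t_0\le t_0/(8d)\le n/(8d)$. The width of sample $t$ exceeds $\ell$. So at that time there are $(f,g),(f',g)\in\cP_h$ with $|f-f'|(z_t)>\ell$. Put $u=(f,f')$.

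The sets only shrink, so both pairs were in $\cP_h$ when each sample $i\le t$ was collected. For these samples, $|f-f'|(z_i)\le2\ell$, so $e_i(u)$ is not clipped. Thus
\[
\xi_i(f,g)-\xi_i(f',g)=2\ell e_i(u),\qquad \xi_i(f,g)^2+\xi_i(f',g)^2\le2^9y_i.
\]
Both pairs satisfy \eqref{eq:test} on the first $t_0$ samples. Write $\lambda=\ell/(2^9v)$, and add the test of $(f,g)$ against $f'$ to the test of $(f',g)$ against $f$. Since $e_i(f',f)=-e_i(f,f')$ and $\omega_i^2\le\omega_i$, we obtain
\[
2\lambda\ell S_{t_0}(u)\le2\iota+2^9\lambda^2W_{t_0}(u),
\qquad\text{that is,}\qquad
2vS_{t_0}(u)-W_{t_0}(u)\le\frac{2^{10}v^2\iota}{\ell^2}.
\]
Adding \eqref{eq:hedge} gives $S_{t_0}(u)\le\beta$.

\emph{Step 3: counting light samples.}
For the pair chosen in Step 2,
\[
\sum_{i<t,\ i\text{ light}}(f-f')^2(z_i)\le4\ell^2\big(S_{t_0}(u)+t-1-t_0\big)\le\ell^2\Big(4\beta+\frac n{2d}\Big).
\]
Since $\ell\ge1/(2K)$, Lemma~\ref{lem:eluder} shows that there are at most $4d\beta+n/2+d$ light samples. Adding the heavy samples gives $n\le7d\beta+n/2$. Therefore
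\begin{equation}\label{eq:n}
n\le14d\beta\le\frac{2^{14}dv\iota}{\ell^2}+\frac{14d\iota+28Y}v .
\end{equation}

\emph{Step 4: choosing $v$.}
Inequality \eqref{eq:n} holds for every $v\ge\ell$ in $\cL$. Take $v=1$. Since $28Y\le28n/64\le n/2$, we get $n\ell^2\le2^{16}d\iota$, which is the first claim. Now put $\tau=\sqrt{1+Y/(d\iota)}$. If $\ell\tau>1$, the first claim gives $n\ell\le2^{16}d\iota\tau$. Otherwise, choose $v\in\cL$ with $\ell\tau\le v<2\ell\tau$. Then \eqref{eq:n} gives $n\ell\le2^{15}d\iota\tau+28d\iota\tau\le2^{16}d\iota\tau$. This is the second claim. \qed

\section{Auxiliary Lemmas}

The first lemma is the counting argument of \citet{russo2013}. The second is a version, with stopping, of the change-of-measure argument of \citet{acfs2002}.

\begin{lemma}\label{lem:eluder}
Let $z_1,\dots,z_n$ be points. Suppose that for each $t$ there are $f,f'\in\cG$ with $|f-f'|(z_t)>\ell$ and $\sum_{i<t}(f-f')^2(z_i)\le\beta\ell^2$. Then $n\le(\beta+1)\dim_E(\cG,\ell)$.
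\end{lemma}

\begin{proof}
Distribute the points, in order, among $\lfloor\beta\rfloor+1$ lists. When $z_t$ arrives, the sum of $(f-f')^2$ over some list is at most $\ell^2$, where $(f,f')$ is the pair for $z_t$. Append $z_t$ to that list. Each point is then $\ell$-independent of its predecessors in its list, so each list has length at most $\dim_E(\cG,\ell)$.
\end{proof}

\begin{lemma}\label{lem:symbol}
Let $\PP_0,\dots,\PP_M$ be the laws of the history of one learner, including its internal randomness, over finitely many transitions in environments $0,\dots,M$. Suppose that the history before each transition $\tau$, including the chosen action, determines $\sigma_\tau\in[M]$ and $\kappa_\tau\ge0$ with the following property. The Kullback--Leibler divergence of the law of the outcome in environment $0$ relative to its law in environment $\sigma$ is at most $\kappa_\tau\ind\{\sigma=\sigma_\tau\}$, for every $\sigma\in[M]$. Put $I=\frac1M\sum_{\sigma=1}^M\EE_\sigma\sum_\tau\kappa_\tau$. Then for any disjoint events $E_1,\dots,E_M$,
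\[
\frac1M\sum_{\sigma=1}^M\PP_\sigma(E_\sigma)\le\frac1M+2\Big(\frac IM\Big)^{1/3}.
\]
\end{lemma}

\begin{proof}
Fix $\gamma>0$. Stop the interaction just before the first transition that would take the running sum of $\kappa_\tau$ above $\gamma M$. Let $\PP'_\sigma$ be the law of the stopped history. By the chain rule, $\sum_\sigma\KL(\PP'_0\,\|\,\PP'_\sigma)\le\gamma M$. The disjoint events $E'_\sigma=E_\sigma\cap\{\sum_\tau\kappa_\tau\le\gamma M\}$ are determined by the stopped history. Pinsker's inequality and Jensen's inequality give
\[
\frac1M\sum_\sigma\PP_\sigma(E'_\sigma)\le\frac1M\sum_\sigma\PP_0(E'_\sigma)+\sqrt{\gamma/2}\le\frac1M+\sqrt{\gamma/2}.
\]
By Markov's inequality, the average of $\PP_\sigma(\sum_\tau\kappa_\tau>\gamma M)$ is at most $I/(\gamma M)$. Take $\gamma=(I/M)^{2/3}$, or let $\gamma\to0$ if $I=0$.
\end{proof}

\end{document}
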